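# SGD with Coordinate Sampling: An Exact Exploration Condition for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth non-convex objectives, stochastic coordinate gradient descent is known to drive the gradient to zero almost surely when all sampling probabilities stay above a positive constant. We replace this requirement by a *balance* condition: over windows of fixed total step length, each coordinate must receive a non-vanishing share of the learning rates in conditional mean. Balance is sufficient for every adaptive policy, with biased gradient estimates and possibly unbounded iterates. For deterministic policies it is also necessary, even with exact gradients and, from dimension three on, for coercive $C^\infty$ objectives. In particular, the extended Robbins–Monro condition alone does not ensure convergence. We then study the MUSKETEER algorithm with vanishing exploration. With softmax weights it needs no forced exploration. With $\ell_1$ weights, exploration rate $1/\log n$ and learning rates $t^{-\alpha}$, it converges on all problems if and only if $\alpha=1$.

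**Keywords:** stochastic approximation, coordinate sampling, non-convex optimization, almost sure convergence, exploration.

## 1 Introduction

When a partial derivative is much cheaper than a gradient, it is natural to move one coordinate at a time and to favor the coordinates that look most useful. This raises the question of how rarely the other coordinates may be visited.

To minimize a smooth function $f$ on $\mathbb R^p$, stochastic coordinate gradient descent (SCGD) draws a coordinate $\zeta_t$ with probabilities $d_t=(d_t^{(1)},\dots,d_t^{(p)})$ and sets

$$\theta_{t+1}=\theta_t-\gamma_t D(\zeta_t)g_t,\qquad t\ge1. \tag{1}$$

Here $g_t$ estimates $\nabla f(\theta_t)$ and $D(k)$ is the projection on the $k$-th axis. Let $\beta_t$ be a lower bound on the entries of $d_t$. The main convergence theorem of Leluc and Portier (2022, Theorem 3) gives $\nabla f(\theta_t)\to0$ almost surely under the extended Robbins–Monro condition

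$$\sum_t\gamma_t\beta_t=\infty,\qquad \sum_t\gamma_t^2<\infty, \tag{2}$$

together with $\inf_t\beta_t>0$. The last hypothesis excludes cyclic rules and vanishing probabilities. Their Appendix B.2 nevertheless invokes the theorem for MUSKETEER with an exploration rate tending to zero.

**Contributions.**

*(i) (General policies)* We prove almost sure convergence for every balanced policy (Theorem 1), and we construct a counterexample for every unbalanced deterministic policy (Theorem 2). This determines exactly which sequences $(\beta_t)$ guarantee convergence (Corollary 3). No sequence tending to zero does. The known rates under the Polyak–Łojasiewicz (PL) inequality extend to uniformly balanced policies (Theorem 4).

*(ii) (MUSKETEER)* With softmax weights, the algorithm converges for every exploration sequence, including zero. With $\ell_1$ weights, it converges under vanishing exploration when the gains are refreshed at least as fast as the iterates move (Theorem 5). For learning rates $t^{-\alpha}$ with $\alpha<1$, the original $\ell_1$ version can fail although (2) holds (Theorem 6).

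**Related work.** Almost sure convergence of the gradient without bounded iterates goes back to Bertsekas and Tsitsiklis (2000). Leluc and Portier (2020) show that a condition like (2) suffices when $f$ is coercive with a single stationary point. Reddy and Vidyasagar (2023) and Gbaguidi (2025) rescale the sampled direction so that sampling introduces no bias, which (1) does not do. Karandikar and Vidyasagar (2023) allow biased estimates with growing variance, for objectives whose stationary points are all minimizers. Our noise model is essentially theirs.

Sufficient conditions on update frequencies are classical. They include bounded gaps between updates (Tsitsiklis et al., 1986), comparable frequencies with bounded iterates (Borkar, 1998), probabilities bounded below over a fixed number of iterations (Cannelli et al., 2016), and Markovian selection (Sun et al., 2018). Balance belongs to this family, and its conditional form follows the excitation condition of Guo (1990). Time windows are a standard tool of the ODE method (Kushner and Clark, 1978; Tadić, 2009). Powell (1973) showed that exact coordinate minimization can cycle. Our examples share with his the idea of moving almost along a level set, but they must handle prescribed learning rates and random selections. We know of no earlier necessary and sufficient condition on the policy in this setting.

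**Outline.** Section 2 sets up the framework and defines balance. Section 3 states the general results and Section 4 treats MUSKETEER. The proofs are in Appendix A.

## 2 Mathematical Background

### 2.1 Notation and problem set-up

Let $p\ge2$ and let $\|\cdot\|$ be the Euclidean norm. The point $\theta_1$ is deterministic. For a filtration $(\mathcal F_t)$, the pair $(\zeta_t,g_t)$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The *policy* is the sequence $d_t^{(k)}=\mathbb P(\zeta_t=k\mid\mathcal F_t)$. It is *deterministic* if these numbers are not random.

**Assumption 1 (Objective).** The function $f$ is bounded below by $f^\star$, and $\nabla f$ is $L$-Lipschitz for some $L>0$.

Write $V_t=1+f(\theta_t)-f^\star$. Assumption 1 implies $\|\nabla f(\theta_t)\|^2\le2LV_t$.

### 2.2 Gradient estimates

**Assumption 2 (Bias and growth).** Given $\mathcal F_t$, the variables $g_t$ and $\zeta_t$ are independent. For deterministic sequences $c_t,\sigma_t\ge 0$,

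$$\|\mathbb E_t g_t-\nabla f(\theta_t)\|^2\le c_t^2V_t,\qquad \mathbb E_t\|g_t\|^2\le\sigma_t^2V_t .$$

**Assumption 3 (Learning rates).** The $\gamma_t$ are positive and deterministic, and

$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2(1+\sigma_t^2)<\infty,\qquad\sum_t\gamma_tc_t^2<\infty .$$

The setting of Leluc and Portier (2022) is included, with $\sigma_t$ constant and $c_t^2=O(\gamma_t)$. Exact gradients correspond to $c_t=0$ and $\sigma_t^2=2L$.

### 2.3 Balanced policies

Put $\tau_t=\sum_{s<t}\gamma_s$. For $R>0$, define a window and the mass it gives to coordinate $k$ by

$$W_t(R)=\{s\ge t:\tau_s\le\tau_t+R\},\qquad C_t^{(k)}(R)=\sum_{s\in W_t(R)}\gamma_sd_s^{(k)} .$$

The total mass $\ell_t=\sum_{s\in W_t(R)}\gamma_s$ exceeds $R$ and tends to $R$.

**Definition (Balance).** A policy is *balanced* if, almost surely, for every $k$ there is an integer $R\ge1$ such that

$$\liminf_{t\to\infty}\ \mathbb E_t\big[C_t^{(k)}(R)\big]>0 .$$

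Both $R$ and the lower limit may be random.

**Example 1 (Probabilities bounded below).** If $d_t^{(k)}\ge\beta>0$, then $C_t^{(k)}(R)\ge\beta R$.

**Example 2 (Cyclic or reshuffled order).** Suppose $(\gamma_t)$ is non-increasing and each coordinate appears in any $m$ consecutive iterations. Cutting the window into blocks of $m$ indices gives $\mathbb E_t[C_t^{(k)}(R)]\ge R/m-\gamma_t$.

**Example 3 (Long runs).** Draw a coordinate uniformly whenever $\lfloor\tau_t\rfloor$ changes, and keep it until the next change. Almost surely, each coordinate is ignored on windows of arbitrarily large mass. The policy is still balanced, since $\mathbb E_t[C_t^{(k)}(2)]\ge1/p-o(1)$.

## 3 Main Theoretical Results

The expected progress of one step is governed by

$$q_t=\sum_{k=1}^pd_t^{(k)}\,\partial_kf(\theta_t)^2 .$$

**Theorem 1 (Almost sure convergence).** *Under Assumptions 1 to 3, the following hold almost surely.*

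*(a) For any policy, any $k$ and any $R>0$,*

$$C_t^{(k)}(R)\,\partial_kf(\theta_t)^2\to0\qquad\text{and}\qquad\mathbb E_t\big[C_t^{(k)}(R)\big]\,\partial_kf(\theta_t)^2\to0 .$$

*(b) If the policy is balanced, then $\nabla f(\theta_t)\to0$.*

*(c) The gradient also tends to zero on the following event: for each $\epsilon>0$ there is $\delta>0$ such that $q_t\ge\delta$ for all large $t$ with $\|\nabla f(\theta_t)\|_\infty\ge\epsilon$.*

By Example 1, part (b) contains Theorem 3 of Leluc and Portier (2022). Part (c) contains their Theorem 2, because the Gauss–Southwell rule and gradient-proportional weights both give $q_t\ge\|\nabla f(\theta_t)\|_\infty^2/p$.

When the policy is fixed in advance, balance cannot be weakened.

**Theorem 2 (Necessity of balance).** *Let $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, and let $(d_t)$ be a deterministic policy that is not balanced. For every $\varepsilon\in(0,1)$, there are a $C^\infty$ function $f$ satisfying Assumption 1 and a point $\theta_1$ such that (1), run with $g_t=\nabla f(\theta_t)$, satisfies*

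$$\mathbb P\Big(\limsup_t\|\nabla f(\theta_t)\|>0\Big)\ge1-\varepsilon .$$

*If $p\ge3$, then $f$ can be taken coercive.*

Thus a deterministic policy converges on all problems if and only if it is balanced. For adaptive policies described by a lower bound on their weights, we obtain the following characterization.

**Corollary 3 (Exact exploration condition).** *Let $(\gamma_t)$ be as in Theorem 2 and let $\beta_t\in[0,1/p]$ be deterministic. The following are equivalent.*

*(i) We have $\nabla f(\theta_t)\to0$ almost surely whenever Assumptions 1 to 3 hold and $\min_kd_t^{(k)}\ge\beta_t$ for all $t$.*

*(ii) For some $R>0$, $\ \liminf_t\sum_{s\in W_t(R)}\gamma_s\beta_s>0$.*

Condition (ii) fails whenever $\beta_t\to0$, however slowly. Hence (2) alone is not enough.

A uniform version of balance gives rates.

**Theorem 4 (Rates).** *Let Assumptions 1 to 3 hold. Suppose that, for deterministic $\beta,R,t_0>0$, we have $\mathbb E_t[C_t^{(k)}(R)]\ge\beta R$ for all $k$ and $t\ge t_0$. Then*

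$$\sum_t\gamma_t\,\mathbb E\|\nabla f(\theta_t)\|^2<\infty .$$

*Assume further that $\|\nabla f\|^2\ge2\mu(f-f^\star)$ with $\mu>0$, that $\sigma_t=O(1)$ and $c_t^2=O(\gamma_t)$, and that $\gamma_t=\gamma t^{-\alpha}$. If $1/2<\alpha<1$, or if $\alpha=1$ and $\mu\beta\gamma>2+8L^2R^2$, then*

$$\mathbb E[f(\theta_t)-f^\star]=O(t^{-\alpha}).$$

**Remark 1 (Comparison of rates).** In Example 1, $R$ may be arbitrarily small. We then recover the rate $O(1/t)$ under the condition $\mu\beta\gamma>2$ of Leluc and Portier (2022). Their explicit constants and the range $\alpha\le1/2$ are not treated here.

**Remark 2 (Batches).** Theorems 1 and 4 also hold when $\zeta_t$ is a random set of coordinates and $d_t^{(k)}$ is an inclusion probability. Their proofs use only $0\le d_t^{(k)}\le1$.

**Remark 3 (Scope of necessity).** A policy that reacts to the gradient may converge without being balanced, as Theorem 1(c) shows. Corollary 3 therefore does not settle the behavior of a specific adaptive algorithm, and MUSKETEER needs its own analysis.

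## 4 MUSKETEER Algorithm

The algorithm of Leluc and Portier (2022) works in phases $I_n=\{(n-1)T+1,\dots,nT\}$ of fixed length $T$. During $I_n$ it uses $d_t=\pi_n$, and $\pi_1$ is uniform. The gain function is $r(u)=u$, $|u|$ or $u^2$. Starting from $G_0=0$, set

$$Y_t^{(k)}=\frac{r(g_t^{(k)})}{d_t^{(k)}}\mathbf 1_{\{\zeta_t=k\}},\qquad G_n=(1-\rho_n)G_{n-1}+\frac{\rho_n}{T}\sum_{t\in I_n}Y_t,$$

$$\pi_{n+1}^{(k)}=(1-\lambda_n)\varphi(G_n)^{(k)}+\frac{\lambda_n}{p}.$$

The sequences $\rho_n\in(0,1]$ and $\lambda_n\in[0,1]$ are deterministic. The original algorithm has $\rho_n=1/n$. The probability vector $\varphi(G)$ takes one of two forms.

- *Softmax weights:* $\varphi(G)^{(k)}\propto\exp(\eta G^{(k)})$, with $\eta>0$.
- *$\ell_1$ weights:* $\varphi(G)^{(k)}\propto|G^{(k)}|$, with $\varphi(0)$ uniform. In this case we require $\lambda_n>0$.

**Assumption 4 (Gains).** We have $c_t\to0$ and $\mathbb E_t[r(g_t^{(k)})^2]\le\Psi(V_t)$ for all $t,k$, where $\Psi$ is a finite non-decreasing function.

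In the setting of Leluc and Portier (2022), this is automatic for the first two gains. For squared gains it is a fourth-moment condition.

**Theorem 5 (Convergence with vanishing exploration).** *Under Assumptions 1 to 4, MUSKETEER satisfies $\nabla f(\theta_t)\to0$ almost surely in each of the following cases.*

*(a) The weights are softmax, $\sum_n\rho_n^2<\infty$, and $(\lambda_n)$ is arbitrary. In this case $\inf_{t,k}d_t^{(k)}>0$ almost surely.*

*(b) The weights are $\ell_1$, $\ \sum_{t\in I_n}\gamma_t=O(\rho_n)$, and $\sum_n\rho_{n+1}^2/\lambda_n<\infty$.*

The first condition in (b) says that the gains do not remember much more than one window. It cannot be dropped.

**Theorem 6 (Failure of $\ell_1$ weights).** *Consider $\ell_1$ weights with $p=2$, $\rho_n=1/n$, any $T$ and any of the three gains. Let $\gamma_t=\gamma t^{-\alpha}$ with $1/2<\alpha<1$, and suppose that $\lambda_n\to0$ and $n^{1-\alpha}\lambda_n\to\infty$. For every $\varepsilon\in(0,1)$, there are a $C^\infty$ objective and an unbiased gradient estimate with bounded error such that Assumptions 1 to 4 and condition (2) hold, but, starting from $\theta_1=0$,*

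$$\mathbb P\Big(\limsup_t\|\nabla f(\theta_t)\|>0\Big)\ge1-\varepsilon .$$

**Remark 4 (Logarithmic exploration).** Take $\lambda_n=1/\log(n+2)$, $\rho_n=1/n$ and $\gamma_t=\gamma t^{-\alpha}$ with $\alpha\in(1/2,1]$. The softmax version converges for every $\alpha$. The $\ell_1$ version converges on all problems exactly when $\alpha=1$, which is the decay used in the experiments of Leluc and Portier (2022). The general claim in their Appendix B.2 is therefore false for $\ell_1$ weights.

**Remark 5 (A repair).** In the same setting, replacing $\rho_n=1/n$ by $\rho_n=n^{-\alpha}$ restores convergence for every $\alpha$, by Theorem 5(b).

## Appendix A. Technical Proofs

### A.1 Auxiliary results

Besides the $L^2$ maximal inequality for martingales, we use three classical facts.

- **(F1)** (Robbins and Siegmund, 1971.) Let $V_t,U_t\ge0$ be adapted, with $\mathbb E_tV_{t+1}\le(1+a_t)V_t-U_t$ for a summable deterministic sequence $a_t\ge 0$. Then $V_t$ converges and $\sum_tU_t<\infty$ almost surely.
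- **(F2)** (Hall and Heyde, 1980, Theorem 2.17, with localization.) A series of conditionally centered increments converges almost surely on the event where the conditional variances are summable.
- **(F3)** (Blackwell and Dubins, 1962.) If random variables $Z_t$ are bounded by a constant and $Z_t\to0$ almost surely, then $\mathbb E_tZ_t\to0$ almost surely.

**Lemma 7 (Motion over a window).** *Under Assumptions 1 to 3 and for any policy, almost surely, $V_t$ converges, $\sum_t\gamma_tq_t<\infty$, and for every $R>0$,*

$$\max_{s\in W_t(R)}\|\theta_s-\theta_t\|\to0 .$$

*Moreover, $\sup_t\mathbb EV_t<\infty$ and $\sum_t\gamma_t\mathbb Eq_t<\infty$.*

**Proof.** Write $D(\zeta_t)g_t=\bar g_t+\tilde g_t$, where $\bar g_t=\operatorname{Diag}(d_t)\,\mathbb E_tg_t$. Conditional independence gives $\mathbb E_t\tilde g_t=0$. Since $0\le d_t^{(k)}\le1$, Assumption 2 and Young's inequality give

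$$\langle\nabla f(\theta_t),\bar g_t\rangle\ge\tfrac12(q_t-c_t^2V_t),\qquad\|\bar g_t\|^2\le2q_t+2c_t^2V_t,\qquad\mathbb E_t\|\tilde g_t\|^2\le\sigma_t^2V_t. \tag{3}$$

Let $a_t=(\gamma_tc_t^2+L\gamma_t^2\sigma_t^2)/2$, a summable sequence. By $L$-smoothness,

$$\mathbb E_tV_{t+1}\le(1+a_t)V_t-\tfrac12\gamma_tq_t. \tag{4}$$

Taking expectations proves the last two claims, and (F1) proves the first two.

By (3) and (F2), $\sum_t\gamma_t\|\bar g_t\|^2$ is finite and $\sum_t\gamma_t\tilde g_t$ converges. For $s\in W_t(R)$, the Cauchy–Schwarz inequality yields

$$\|\theta_s-\theta_t\|^2\le2R\sum_{j=t}^{s-1}\gamma_j\|\bar g_j\|^2+2\Big\|\sum_{j=t}^{s-1}\gamma_j\tilde g_j\Big\|^2. \tag{5}$$

Both terms tend to zero as $t\to\infty$, uniformly in $s$. ∎

### A.2 Proof of Theorem 1

Use $\partial_kf(\theta_t)^2\le2\partial_kf(\theta_s)^2+2(\partial_kf(\theta_t)-\partial_kf(\theta_s))^2$, multiply by $\gamma_sd_s^{(k)}$, and sum over $s$ and $k$:

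$$\sum_kC_t^{(k)}(R)\,\partial_kf(\theta_t)^2\le2\sum_{s\in W_t(R)}\gamma_sq_s+2L^2\sum_{s\in W_t(R)}\gamma_s\|\theta_s-\theta_t\|^2. \tag{6}$$

The right side tends to zero by Lemma 7, which proves the first limit in (a). Now apply (F3) to $Z_t=C_t^{(k)}(R)\min\{1,\partial_kf(\theta_t)^2\}$. This gives

$$\mathbb E_t\big[C_t^{(k)}(R)\big]\min\{1,\partial_kf(\theta_t)^2\}\to0 .$$

The gradients are almost surely bounded because $V_t$ is, so the second limit follows. Part (b) follows from (a), applied to all integers $R$.

For (c), suppose that $\|\nabla f(\theta_t)\|_\infty\ge2\epsilon$ infinitely often. For large such $t$, Lemma 7 gives $\|\nabla f(\theta_s)\|_\infty\ge\epsilon$ throughout $W_t(1)$. Then $\sum_{s\ge t}\gamma_sq_s\ge\delta$ for infinitely many $t$, which contradicts summability. ∎

### A.3 Proof of Theorem 2

The idea is to let one coordinate, $x$, cross a region where $\partial_yf$ is large at times when another coordinate, $y$, is almost never sampled. A slow zone placed before this region controls the arrival time.

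**Reductions.** Replacing $(\gamma_t,f)$ by $(\kappa\gamma_t,f/\kappa)$ changes neither the iterates nor balance. We may thus assume $\sum_t\gamma_t^2\le\varepsilon/(2p)$, so that $\gamma_t\le1/2$. Define the mean and realized clocks

$$\tau_t^k=\sum_{s<t}\gamma_sd_s^{(k)},\qquad\hat\tau_t^k=\sum_{s<t}\gamma_s\mathbf 1_{\{\zeta_s=k\}} .$$

The $\zeta_t$ are independent, and their law does not depend on $f$. By the maximal inequality, the event

$$A_*=\Big\{\sup_{t,k}|\hat\tau_t^k-\tau_t^k|\le1\Big\}$$

has probability at least $1-\varepsilon/2$.

Suppose first that some $\tau_t^k$ stays bounded. Take $f=\|\theta\|^2/2$ and $\theta_1=(1,\dots,1)$. Then $\theta_t^{(k)}=\prod_{s<t}(1-\gamma_s\mathbf 1_{\{\zeta_s=k\}})$ has a positive limit almost surely, and we are done.

From now on, all mean clocks diverge. We use the letters $x,y,z$ both for coordinates and for their values. Since the policy is not balanced, there are a coordinate $y$ and times $s_n\ge n$ with $C_{s_n}^{(y)}(n)\le1/n$. One coordinate $x\ne y$ has mass at least $(n-1)/p$ on infinitely many of these windows. Hence:

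> **(S)** There are arbitrarily late intervals on which the increment of $\tau^x$ is as large as we wish, while that of $\tau^y$ is as small as we wish.

**One crossing.** Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, equals $1$ on $[1/3,2/3]$, is symmetric about $1/2$, and has $|\psi'|\le4$. Put

$$b(x)=\psi(x-2),\qquad v_{\epsilon,\nu}(x)=\epsilon\{1-(1-\nu)\psi(x-1)\}.$$

Consider the recursion

$$\begin{aligned}x_{t+1}&=x_t+\gamma_t\mathbf 1_{\{\zeta_t=x\}}\{\omega_tv_{\epsilon,\nu}(x_t)-b'(x_t)\sin y_t\},\\ y_{t+1}&=y_t-\gamma_t\mathbf 1_{\{\zeta_t=y\}}\{y_t+b(x_t)\cos y_t\}.\end{aligned} \tag{7}$$

The second line preserves the bound $|y_t|\le1$.

**Lemma 8.** *Let $\epsilon\in(0,1/8]$, $\delta>0$, and let $m\ge1$ be an integer. There are $\nu\in(0,1]$, an integer $m'>m$, and an event $A$ determined by $(\zeta_t)$, with $\mathbb P(A)\ge1-\delta$, such that the following holds on $A_*\cap A$.*

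*Let $u\le m$, $x_u\in[0,1]$ and $|y_u|\le1$. Suppose that (7) holds at every $t\in[u,m')$ preceding the first exit of $x$ from $[0,4)$, with $\omega_t\in[0,1]$, and $\omega_t=1$ for $t\ge m$. Then $x$ exits to the right by time $m'$. At some time $t\ge m$ before the exit, $y_t+b(x_t)\cos y_t\ge1/2$.*

**Proof.** Let $K=1/\epsilon+\tau_m+2$. By (S) and the divergence of the clocks, we can choose $m<s<m'$ with

$$\tau_s^x\ge2/\epsilon,\qquad\tau_s^y-\tau_m^y\ge2+\log(16/\epsilon),$$

$$\tau_{m'}^x-\tau_s^x\ge2K+4+4/\epsilon,\qquad\tau_{m'}^y-\tau_s^y\le\delta\epsilon/16 .$$

Set $A=\{\hat\tau_{m'}^y-\hat\tau_s^y\le\epsilon/16\}$. Markov's inequality gives $\mathbb P(A)\ge1-\delta$.

Write $v=v_{\epsilon,\nu}$ and $\Phi(x)=\int_0^x 1/v$. As $\nu$ ranges over $(0,1]$, $\Phi(2)$ ranges over $[2/\epsilon,\infty)$. Choose $\nu$ so that

$$\Phi(2)=\tau_s^x+K+1 .$$

The function $v$ is $1/2$-Lipschitz. For $0\le h\le1/2$ and $x'\in[x,x+hv(x)]$, this gives $|v(x)/v(x')-1|\le h$. Therefore

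$$|\Phi(x+hv(x))-\Phi(x)-h|\le h^2 .$$

Let $\sigma$ be the first time $t\ge u$ with $x_t\ge2$. Before $\sigma$, the terms $b$ and $b'$ vanish. We sum the last inequality with $h=\gamma_t\omega_t\mathbf 1_{\{\zeta_t=x\}}$. The sum of these $h$ before time $t$ lies in $[\hat\tau_t^x-\tau_m,\hat\tau_t^x]$, and $0\le\Phi(x_u)\le1/\epsilon$. Thus

$$|\Phi(x_t)-\tau_t^x|\le K\qquad\text{for }u\le t\le\min(\sigma,m'). \tag{8}$$

By (8) and the choice of $\nu$, we have $\sigma>s$. Hence $|y_s|\le\exp\{-(\hat\tau_s^y-\hat\tau_m^y)\}\le\epsilon/16$. An update of $y$ increases $|y|$ by at most $\gamma_t$. On $A$, it follows that $|y_t|\le\epsilon/8$ from time $s$ until the exit or time $m'$. During this period, the bracket in the first line of (7) lies in $[\epsilon/2,3\epsilon/2]$ whenever $x_t\in[2,4)$.

Let $s'$ be the first time with $\tau_{s'}^x\ge\tau_s^x+2K+1$. Then $s'<m'$, and (8) forces $\sigma\le s'$. On $A_*$ we also have $\hat\tau_{m'}^x-\hat\tau_{s'}^x\ge4/\epsilon$, so $x$ reaches $4$ by time $m'$. Its steps are shorter than $1/3$, so it visits $[7/3,8/3]$. At that time $b(x_t)=1$ and $|y_t|\le1/64$, which proves the last claim. ∎

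In both constructions below, $\theta_1=0$. For $n\ge0$, Lemma 8 is applied to $(\epsilon_n,\varepsilon2^{-n-2},m_n)$ and returns $(\nu_n,m_n',A_n)$. We work on $A_*\cap\bigcap_nA_n$, which has probability at least $1-\varepsilon$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,4]$ and supported in $[-1/2,9/2]$.

**Construction for $p\ge2$.** Take $\epsilon_n=2^{-n-3}$ and $m_0=1$. Given $m_n'$, choose $m_{n+1}$ with $\tau^x_{m_{n+1}}-\tau^x_{m_n'}\ge2+1/\epsilon_{n+1}$. Define $v=\epsilon_0$ on $(-\infty,0]$ and

$$v(5n+x)=\chi(x)v_{\epsilon_n,\nu_n}(x)+(1-\chi(x))\epsilon_{n+1},\qquad x\in[0,5].$$

This function is smooth, positive and integrable at $+\infty$, and its derivative is bounded. Hence

$$f(\theta)=\int_x^\infty v+\sum_{n\ge0}b(x-5n)\sin y+\frac{y^2}2$$

is $C^\infty$, is bounded below and has a bounded Hessian.

Suppose $x$ enters $[5n,5n+1]$ by time $m_n$, which is true for $n=0$. Apply Lemma 8 to $x-5n$. It gives a time $t\ge m_n$ with $\partial_yf(\theta_t)\ge1/2$, and $x$ reaches $5n+4$ by time $m_n'$. On $[5n+4,5n+5]$ we have $-\partial_xf\ge\epsilon_{n+1}$, so $x$ enters $[5n+5,5n+6]$ by time $m_{n+1}$. By induction, $\limsup_t\partial_yf(\theta_t)\ge1/2$.

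**Coercive construction for $p\ge3$.** Now $x$ travels back and forth in $[0,5]$, and a third coordinate $z$ decides when it turns.

Let $J_n=[1-2^{-n},1-2^{-n-1}]$. Let $P_n$ be the middle third of $J_n$, and $Q_n$ the middle third of $P_n$, so that $|Q_n|=2^{-n}/18$. For an interval $J$, write $\psi_J$ for $\psi$ transported affinely to $J$. Set

$$w_0(z)=\frac{e^{-1/(1-z)}}{100}\mathbf 1_{\{z<1\}},\qquad w=w_0\Big\{1-\sum_n(1-\nu_n')\psi_{P_n}\Big\},\qquad\epsilon_n=\frac{2^{-n-7}e^{-2^{n+1}}}{100}.$$

The parameters are chosen in the following order. The minimum $\underline w_n>0$ of $w$ on $[0,\min P_n]$ depends only on $\nu_0',\dots,\nu_{n-1}'$. Choose $m_n>n$ with $\tau^z_{m_n}\ge1+2/\underline w_n$. Obtain $\nu_n$ and $m_n'$ from Lemma 8. Then choose $\nu_n'\in(0,1]$ with $\nu_n'\tau_{m_n'}<2^{-n}/36$.

Let $U_n(x)=\int_x^\infty\chi v_{\epsilon_n,\nu_n}$ for even $n$, and $U_n(x)=\int_{5-x}^\infty\chi v_{\epsilon_n,\nu_n}$ for odd $n$. Let $\Theta\ge0$ be smooth, zero on the ball of radius $6$ and equal to $\|\theta\|^2$ outside a larger ball. Define

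$$f(\theta)=\int_z^1w+\sum_{n\ge0}\psi_{J_n}(z)U_n(x)+b(x)\sin y+\frac{y^2}2+\Theta(\theta).$$

For $z\in J_n$, every derivative of $w$ and of $\psi_{J_n}U_n$ is $O(B^ne^{-2^n})$, where $B$ depends only on the order. So $f$ is $C^\infty$ across $z=1$. It is coercive and has a bounded Hessian.

Consider the box $(x,y,z)\in[0,5]\times[-1,1]\times[0,1)$, with all other coordinates zero. There $\Theta=0$. On $J_n$ we have $|\psi_{J_n}'U_n|\le2^{n+3}\cdot5\epsilon_n\le w_0/2$. This term vanishes on $P_n$, while $w=w_0$ on $J_n\setminus P_n$. Hence

$$w/2\le-\partial_zf\le3w/2 .$$

So $z$ is non-decreasing, and its steps from $J_n$ are shorter than $2^{-n}/100$. It stays below $1$, and it enters each $Q_n$ in the first half of that interval. By the choice of $m_n$, it reaches $P_n$ by time $m_n$. By the choice of $\nu_n'$, it cannot cross the second half of $Q_n$ by time $m_n'$. Therefore $z_t\in P_n$ for $m_n\le t\le m_n'$.

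Let $u\le m_n$ be the first time with $z_u\in J_n$. Suppose that $n$ is even and $x_u\in[0,1]$, which is true for $n=0$. Lemma 8 applies with $\omega_t=\psi_{J_n}(z_t)$. It gives a time $t\ge m_n$ with $\partial_yf(\theta_t)\ge1/2$, and $x$ reaches $[4,5]$ by time $m_n'$. Because of the cutoff $\chi$, $x$ remains in $[4,5]$ until $z$ enters $J_{n+1}$.

For odd $n$, the same argument applies to $5-x$, since $b(5-x)=b(x)$. By induction, the path stays in the box and $\limsup_t\partial_yf(\theta_t)\ge1/2$. ∎

### A.4 Proof of Corollary 3

Under (ii), every policy with $\min_kd_t^{(k)}\ge\beta_t$ is balanced, and Theorem 1 applies. If (ii) fails, take $d_t^{(1)}=\beta_t$ and $d_t^{(k)}=(1-\beta_t)/(p-1)\ge\beta_t$ for $k\ge2$. This policy is deterministic and not balanced, so Theorem 2 contradicts (i). ∎

### A.5 Proof of Theorem 4

For $t\ge t_0$, write $W=W_t(R)$, $t^+=1+\max W$ and $\mathcal E_t=\sum_{s\in W}\gamma_s\mathbb Eq_s$. Below, $K$ denotes constants independent of $t$.

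By (3), (5) and orthogonality of martingale increments, every $s\in W$ satisfies

$$\mathbb E\|\theta_s-\theta_t\|^2\le4R\,\mathcal E_t+K\sum_{j\in W}a_j .$$

Taking expectations in (6) gives

$$\beta R\,\mathbb E\|\nabla f(\theta_t)\|^2\le(2+8L^2R\ell_t)\,\mathcal E_t+K\sum_{j\in W}a_j. \tag{9}$$

Multiply by $\gamma_t$ and sum over $t$. Since $\sum_{t:\,s\in W_t(R)}\gamma_t\le R+\gamma_s$, the first claim follows from Lemma 7.

Now let $\delta_t=\mathbb E[f(\theta_t)-f^\star]$. Under the additional hypotheses, $\sum_{j\in W}a_j=O(\gamma_t)$, and (4) gives $\mathcal E_t\le2(\delta_t-\delta_{t^+})+K\gamma_t$. Combining this with (9) and the PL inequality,

$$\delta_{t^+}\le e^{-\kappa_t}\delta_t+K\gamma_t,\qquad\kappa_t=\frac{\mu\beta R}{2+8L^2R\ell_t}\to\frac{\mu\beta R}{2+8L^2R^2}.$$

The ratio $\gamma_t/\gamma_{t^+}$ tends to $1$ if $\alpha<1$, and to $e^{R/\gamma}$ if $\alpha=1$. In both cases of the theorem, $e^{-\kappa_t}\gamma_t/\gamma_{t^+}$ has a limit below $1$. Hence $\delta_t/\gamma_t$ is bounded along the sequence $t,t^+,t^{++},\dots$ For the intermediate times $s\in W$, (4) gives $\delta_s\le\delta_t+K\gamma_t=O(\gamma_s)$. ∎

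### A.6 Proof of Theorem 5

By conditional independence,

$$\mathbb E_tY_t^{(k)}=\mathbb E_t\,r(g_t^{(k)}),\qquad\mathbb E_t|Y_t^{(k)}|\le\Psi(V_t)^{1/2},\qquad\mathbb E_t\big[(Y_t^{(k)})^2\big]\le\frac{\Psi(V_t)}{d_t^{(k)}}. \tag{10}$$

By Lemma 7, $M=\sup_t\Psi(V_t)^{1/2}$ is almost surely finite. Put

$$\bar Y_n=\frac1T\sum_{t\in I_n}\mathbb E_tY_t,\qquad\Delta_n=\frac1T\sum_{t\in I_n}(Y_t-\mathbb E_tY_t).$$

Then $\|\bar Y_n\|_\infty\le M$ and $G_n=(1-\rho_n)G_{n-1}+\rho_n(\bar Y_n+\Delta_n)$.

**Part (a).** We first show that the gains return infinitely often to a bounded set. For an integer $B$, let $G_n'$ be the gains computed from $Y_t\mathbf 1_{\{\Psi(V_t)\le B^2\}}$. By (10), $\mathbb E\|G_n'\|_1\le pB$, so Fatou's lemma gives $\liminf_n\|G_n'\|_1<\infty$. On $\{M\le B\}$ we have $G_n'=G_n$. Hence $\liminf_n\|G_n\|_\infty<\infty$ almost surely.

Next, $\|G_{n-1}\|_\infty\le K$ implies $\pi_n^{(k)}\ge e^{-2\eta K}/p$, whatever the exploration rate. By (10) and (F2),

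$$N_n=\sum_{j\le n}\rho_j\Delta_j\mathbf 1_{\{\|G_{j-1}\|_\infty\le K\}}$$

converges almost surely, simultaneously for all integers $K$.

Fix an outcome with these properties and an integer $K\ge3+\max\{M,\liminf_n\|G_n\|_\infty\}$. Choose $m$ such that $\|G_m\|_\infty\le K-2$ and $\sup_{n\ge m}\|N_n-N_m\|_\infty\le1$. Set $H_n=G_n-(N_n-N_m)$. For $n>m$ with $\|G_{n-1}\|_\infty\le K$,

$$H_n=(1-\rho_n)H_{n-1}+\rho_n\{\bar Y_n-(N_{n-1}-N_m)\}.$$

The bracket has sup norm at most $M+1\le K-2$. By induction, $\|H_n\|_\infty\le K-2$ and $\|G_n\|_\infty\le K-1$ for all $n\ge m$. Thus $\inf_{t,k}d_t^{(k)}>0$, and the first limit in Theorem 1(a) gives the result.

**Part (b).** Since $\pi_{n+1}^{(k)}\ge\lambda_n/p$, (10) and (F2) show that $N_n=\sum_{j\le n}\rho_j\Delta_j$ converges almost surely, say to $N_\infty$. The sequence $H_n=G_n+N_\infty-N_n$ satisfies

$$H_n=(1-\rho_n)H_{n-1}+\rho_n(\bar Y_n+N_\infty-N_{n-1}). \tag{11}$$

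So $(H_n)$ and $(G_n)$ are bounded, and $H_n-G_n\to0$.

Fix $\epsilon>0$ and put $r_0=r(\epsilon/2)>0$. Choose $R>0$ with $e^{-R}(r_0+\sup_n\|H_n\|_\infty)\le r_0/4$. Consider a large time $t\in I_{n+1}$ and a coordinate $k$ with $|\partial_kf(\theta_t)|\ge\epsilon$. Let $m<n$ be the largest index with $\sum_{j=m+1}^n\rho_j\ge R$. The hypotheses imply $\sum_j\rho_j=\infty$, so $m$ exists and tends to infinity with $n$.

We have $\sum_{j=m+1}^{n+1}\rho_j\le R+2$. Since $\sum_{s\in I_j}\gamma_s=O(\rho_j)$, the phases $I_{m+1},\dots,I_{n+1}$ lie in one window of bounded mass. By Lemma 7 and $c_s\to0$, throughout these phases $\mathbb E_sg_s^{(k)}$ has the sign of $\partial_kf(\theta_t)$ and modulus at least $\epsilon/2$.

It follows that the $\bar Y_j^{(k)}$, for $m<j\le n$, have a common sign and modulus at least $r_0$. For the absolute and squared gains, this uses Jensen's inequality. Iterating (11) from $m$ to $n$ gives $H_m$ a weight of at most $e^{-R}$. Hence $|H_n^{(k)}|\ge3r_0/4-o(1)$, and $|G_n^{(k)}|\ge r_0/2$ when $t$ is large. Therefore

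$$q_t\ge\epsilon^2d_t^{(k)}\ge\epsilon^2\min\Big\{\frac1p,\ \frac{r_0}{2\sup_j\|G_j\|_1}\Big\}>0 .$$

Theorem 1(c) concludes the proof. ∎

### A.7 Proof of Theorem 6

Before each region where $\partial_yf$ is large, the coordinate $x$ travels a long distance. The gain it collects on the way keeps the weight of $y$ small during the crossing.

**Parameters.** Multiplying $f$ and $g_t$ by a positive constant does not change $\ell_1$ weights. After rescaling, we may assume $\gamma\le1/(4T)$. For $t\in I_n$, put $\beta_t=\lambda_{n-1}/2$, with $\lambda_0=1$. Both weights are at least $\beta_t$, and $t\gamma_t\beta_t\to\infty$. Thus (2) holds, and

$$C=T\sup_t\frac{\gamma_t}{\beta_t}<\infty,\qquad\Lambda(m)=\inf_{u\ge m}\sum_{t=u}^{2u-1}\gamma_t\beta_t\to\infty .$$

For $n\ge1$, let

$$\epsilon_n=2^{-n-4},\qquad\nu_n=\epsilon_n^2/36,\qquad R_n=4(C+2/\nu_n)/\nu_n .$$

Start with $m_0'=1$ and $X_0=0$. At stage $n$, choose $m_n\ge m_{n-1}'$ such that

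$$\frac8{\epsilon_n^2}\sum_{t\ge m_n}\gamma_t^2\le\varepsilon2^{-n},\qquad\sup_{t\ge m_n}\beta_t\le\nu_n,\qquad\Lambda(m_n)\ge\frac{(R_n+3)(1+R_n^2)}{\epsilon_n}. \tag{12}$$

Set $X_n=X_{n-1}+1+R_n+\tau_{2m_n}$. Then choose $m_n'>m_n$ with

$$\sum_{t=m_n}^{m_n'-1}\gamma_t\beta_t\ge\frac{(X_n+3)(1+X_n^2)}{\epsilon_n}. \tag{13}$$

**The problem.** With $\psi$ as in Section A.3, define

$$v(x)=\sum_{n\ge1}\frac{2\epsilon_n}{1+(x-X_n)^2},\qquad b(x)=\frac18\sum_{n\ge1}\psi(x-X_n),$$

$$f(x,y)=\int_x^\infty v+b(x)\sin y+\frac{y^2}2 .$$

The function $f$ is $C^\infty$ and bounded below, its Hessian is bounded, and $|\partial_xf|\le1$. Let $\xi_t$ be independent uniform variables on $[0,1]$, and put

$$g_t^{(x)}=\operatorname{sign}(\partial_xf(\theta_t))\,\mathbf 1_{\{\xi_t\le|\partial_xf(\theta_t)|\}},\qquad g_t^{(y)}=\partial_yf(\theta_t).$$

This estimate is unbiased with error at most $1$, and Assumptions 1 to 4 hold. Along every path, $|x_t|\le\tau_t$, $|y_t|\le1/8$ and $|g_t^{(y)}|\le1/4$. In particular, $|r(g_t^{(y)})|\le|g_t^{(y)}|$ for all three gains.

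Let $B_t=\sum_{s<t}\gamma_s\mathbf 1_{\{\zeta_s=y\}}b(x_s)$. The update of $y$ gives the first inequality below, and summing it gives the second:

$$|y_{t+1}|\le(1-\gamma_t\mathbf 1_{\{\zeta_t=y\}})|y_t|+B_{t+1}-B_t,\qquad\sum_{s<t}|y_{s+1}-y_s|\le2B_t. \tag{14}$$

With the clocks of Section A.3, consider the two martingales

$$x_t+\sum_{s<t}\gamma_sd_s^{(x)}\partial_xf(\theta_s)\qquad\text{and}\qquad\hat\tau_t^y-\tau_t^y .$$

Their increments have conditional variance at most $\gamma_t^2$. By (12) and the maximal inequality, with probability at least $1-\varepsilon$, both oscillate by at most $\epsilon_n$ after time $m_n$, for every $n$. We work on this event.

**Induction.** Let $u_n$ and $u_n'$ be the first times with $x_t\ge X_n$ and $x_t\ge X_n+1$ respectively, and put $u_0'=1$. We prove that

$$u_n'\le m_n',\qquad B_{u_n'}\le\sum_{1\le j\le n}\epsilon_j,\qquad-\partial_xf(\theta_t)\ge v(x_t)/2\ \text{ for }t<u_n'. \tag{15}$$

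This is trivial for $n=0$. Assume it for $n-1$. Let $\sigma$ be the first time $t\ge u_{n-1}'$ at which $x_t\ge X_n+1$ or $B_t-B_{u_{n-1}'}>\epsilon_n/2$. Let $u$ be the first time with $x_t\ge X_n-R_n$. Since $x_t\le\tau_t$, we have $u\ge2m_n$.

*Step 1: duration of the approach.* From $u_{n-1}'$ until $u_n$, the coordinate $x$ moves to the right and $b(x_t)=0$. By (12) and (14),

$$|y_{2m_n}|\le e^{1-\Lambda(m_n)}/8\le\epsilon_n/8 .$$

Hence $|y_t|\le\epsilon_n$ for $2m_n\le t<\sigma$. On $[X_n,X_n+1]$ we have $v\ge\epsilon_n$ and $|b'|\le1/2$. So $-\partial_xf(\theta_t)\ge v(x_t)/2$ for all $t<\sigma$.

Up to time $\sigma$, the coordinate $x$ is therefore non-decreasing and less than $X_n+2$. Moreover,

$$x_t-x_s\ge\frac12\sum_{j=s}^{t-1}\gamma_jd_j^{(x)}v(x_j)-1\qquad\text{for }m_n\le s\le t\le\sigma. \tag{16}$$

On $[0,X_n+1]$ we have $v/2\ge\epsilon_n/(1+X_n^2)$, so (13) and (16) give $\sigma<m_n'$. As $B_t$ does not grow between $u_{n-1}'$ and $u_n$, we have $u\le u_n\le\sigma$. On $[X_n-R_n,X_n+1]$ we have $v/2\ge\epsilon_n/(1+R_n^2)$, so (12) and (16) give $\sigma<2u$.

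*Step 2: the weight of $y$ is small.* Let $S_t=\sum_{s<t}Y_s$. Because $\rho_n=1/n$, a phase starting at time $t$ uses the normalized gains $\varphi(S_t)$.

Fix $t\in[u_n,\sigma)$ and let $t'$ be the start of its phase. Before $\sigma$, all non-zero $Y_s^{(x)}$ have the same sign and modulus at least $1$. They occur exactly when $x$ jumps, and the jump has size $\gamma_s$. Between $u$ and $t'$, the coordinate $x$ advances by at least $R_n-1$. Since $t'<2u$, we have $\gamma_u\le2\gamma_{t'}$, so

$$J:=|S_{t'}^{(x)}|\ge\frac{R_n-1}{\gamma_u}\ge\frac{R_n}{4\gamma_{t'}} .$$

Let $t''\le t'$ be the last phase start with $|S_{t''}^{(y)}|\le\nu_nJ$. It exists because $S_1=0$. The phase starting at $t''$ changes $S^{(y)}$ by at most $T/\beta_{t''}\le C/\gamma_{t'}$.

At each later phase start before $t'$, we have $|S^{(y)}|>\nu_nJ\ge\nu_n|S^{(x)}|$. During those phases $d_s^{(y)}\ge\nu_n/2$, and so

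$$|Y_s^{(y)}|\le\frac{2|y_{s+1}-y_s|}{\nu_n\gamma_{t'}} .$$

By (14), the total variation of $y$ before $t'$ is at most $2\sum_j\epsilon_j\le1$. Therefore

$$|S_{t'}^{(y)}|\le\nu_nJ+\frac{C+2/\nu_n}{\gamma_{t'}}\le2\nu_nJ .$$

It follows that $d_t^{(y)}\le2\nu_n+\beta_t\le3\nu_n$ and $d_t^{(x)}\ge1/2$.

*Step 3: the crossing succeeds.* Applying (16) between $u_n$ and $\sigma$ gives $\tau_\sigma-\tau_{u_n}\le12/\epsilon_n$. Thus

$$B_\sigma-B_{u_{n-1}'}\le\frac18\big(\hat\tau_\sigma^y-\hat\tau_{u_n}^y\big)\le\frac18\Big(\frac{36\nu_n}{\epsilon_n}+\epsilon_n\Big)=\frac{\epsilon_n}4 .$$

Hence $\sigma=u_n'$, which proves (15).

Finally, the steps of $x$ are at most $1/4$. For each $n$, there is thus a time $t\in[u_n,u_n')$ with $x_t-X_n\in[1/3,2/3]$ and $|y_t|\le\epsilon_n\le1/32$. At this time

$$\partial_yf(\theta_t)=y_t+\tfrac18\cos y_t\ge\tfrac1{16},$$

so the gradient does not tend to zero. ∎
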